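\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\vol}{\mathrm{vol}}

\title{Tail Bounds for Nearest Neighbor Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of the $k$-nearest neighbor classifier can be bounded, in any metric space, by the mass of an effective boundary between the classes. In this bound, due to Chaudhuri and Dasgupta, confidence $1-\delta$ requires a boundary of width $\sqrt{\ln(1/\delta)/k}$, which is often far too large. We show that the cost of confidence is instead a perturbation of the data distribution by relative entropy $\ln(1/\delta)/n$, where $n$ is the sample size. Our upper and lower bounds are finite-sample and hold for every distribution on every separable metric space. From them we obtain a necessary and sufficient condition for exponential consistency, and settle strong universal consistency in the presence of distance ties, a case left open by Kumari and Pestov. We also remove the dimension from the classical error exponent in $\R^d$, and sharpen the high-probability rates under margin conditions.
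\end{abstract}

\section{Introduction}

We consider the prediction of a label $Y\in\{0,1\}$ from an instance $X$ in a metric space $(\X,\rho)$. Write $\mu$ for the distribution of $X$, and $\eta(x)$ for the probability that $Y=1$ given $X=x$. The Bayes classifier $g(x)=1(\eta(x)\ge 1/2)$ has the smallest possible risk, $R^*$. The {\it $k$-NN classifier} $g_{n,k}$ tries to imitate it using $n$ independent labeled examples, by holding a vote among the $k$ examples nearest to the query.

Its quality is measured by the {\it misclassification rate} $\err_{n,k}=\pr_X(g_{n,k}(X)\ne g(X))$, or by the {\it excess risk} $R_{n,k}-R^*$, which is never larger. Both depend on the training set, and we ask how likely they are to be large. Their expectations can be studied one query at a time. Their tails cannot: a training set is bad when it misleads many queries at once, and the chance of this depends on the extent to which queries share neighbors.

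\subsection{Previous work on tail bounds}

The closest earlier result is the main theorem of Chaudhuri and Dasgupta~\cite{CD14}. Their {\it effective boundary} $\partial_{p,\Delta}$ consists, roughly, of the points around which some ball of mass at most $p$ fails to favor the Bayes label by a margin $\Delta$. They proved that with probability at least $1-\delta$,
\begin{equation}
\err_{n,k}\ \le\ \delta+\mu(\partial_{p,\Delta}),\qquad
\Delta=\sqrt{\frac{\ln(2/\delta)}{k}},\quad p=\frac kn\cdot\frac1{1-2\Delta},
\label{eq:cd}
\end{equation}
provided $\Delta<1/2$. Their lower bound concerns the expected error, and involves a different set. Extensions of (\ref{eq:cd}) to distributed and multiclass rules have the same form~\cite{QDC19,KXS20}. Other later work has refined the rates for the expected risk~\cite{GKM16,DGW18,GW21,YSL26}, or has let $k$ vary with the query~\cite{BDFM19}.

Bound (\ref{eq:cd}) says nothing about failure probabilities much below $e^{-k}$. Yet in Euclidean space it has long been known that they can be exponentially small in $n$. If $\mu$ has a density on $\R^d$, $k\to\infty$ and $k/n\to0$, then $\pr(R_{n,k}-R^*>t)=O(\exp(-nt^2/(72\gamma_d^2)))$, where the cone-covering number $\gamma_d$ is exponential in $d$ \cite[Theorem~11.1]{DGL96}. Devroye, Gy\"orfi, Krzy\.zak and Lugosi~\cite{DGKL94} obtained exponential bounds without a density, using a particular way of breaking distance ties. These results rest on the geometry of $\R^d$, and their exponents do not reflect the distribution.

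Among complete separable metric spaces, those in which $k$-NN is universally weakly consistent are now known to be exactly the spaces of $\sigma$-finite Nagata dimension~\cite{P83,CG06,P25}. Kumari and Pestov~\cite{KP24} proved strong consistency in these spaces when there are no ties. With ties, broken as in~\cite{DGKL94}, they proved it in dimension zero and left the general case open. They also showed that the geometric lemma behind the Euclidean proof fails in their setting.

\subsection{Some illustrative examples}

Take $\eta\equiv3/4$ and $1\ll k\ll n$. Whatever the space, $\partial_{p,\Delta}$ has mass $0$ if $\Delta\le1/4$ and mass $1$ otherwise. So (\ref{eq:cd}) becomes vacuous once $\ln(2/\delta)>k/16$.

First let $\X=\{0,e_1,\ldots,e_{100n}\}$, where the $e_j$ are orthonormal vectors. Put mass $2k/n$ at the origin and spread the rest evenly. With probability $e^{-O(k)}$, the origin receives at least $k$ training points, all labeled $0$. Every $e_j$ that is absent from the sample is then misclassified, and the error exceeds $0.9$. Here (\ref{eq:cd}) gives out at the right place.

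Now let $\mu$ be uniform on $[0,1]$. A run of $k$ wrong labels spoils only an interval of length about $k/n$, and an error of $0.1$ has probability $e^{-\Omega(n)}$. Here (\ref{eq:cd}) is off by a factor of $n/k$ in the exponent.

Each individual query has the same chance of being misclassified in the two examples. What differs is how far the {\it distribution} must be moved before most queries see the wrong majority. In the first it is enough to change the labels at the origin, at a cost of order $k/n$ in relative entropy. In the second the cost is a constant. In both, the failure probability is about $\exp(-n\cdot\mbox{cost})$. We will show that this is so in general.

\subsection{Results of this paper}

We attach an effective boundary $\partial^Q_\Delta$ to each perturbation $Q$ of the data distribution $P$.
\begin{itemize}
\item With probability $1-\delta$, the misclassification rate is at most $\epsilon$ plus the largest mass of $\partial^Q_\Delta$ over $Q$ within relative entropy about $\ln(1/\delta)/n$ of $P$. The width $\Delta$ is of order $\sqrt{\ln(1/\epsilon)/k}$ and does not depend on $\delta$. This implies (\ref{eq:cd}), up to an absolute constant factor in $\Delta$.
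\item We prove a lower bound of the same form, for every distribution and every confidence level. The leading constants in the two exponents can be brought arbitrarily close together.
\item We characterize the metric measure spaces in which the probability of a given excess risk is exponentially small in $n$. With the tie-breaking of~\cite{DGKL94}, it follows that weak, strong and exponential universal consistency are equivalent in every complete separable metric space.
\item For densities on $\R^d$, we improve the exponent $t^2/(72\gamma_d^2)$ to $t^2/16$.
\item Under smoothness and margin conditions, in finite-dimensional normed spaces and for doubling measures, we show that $\ln(1/\delta)$ enters the rate only through a separate additive term. One value of $k$ serves for all $\delta$.
\end{itemize}

\section{Definitions and results}

Throughout, $(\X,\rho)$ is a separable metric space, $\mu$ is a Borel probability measure, $\eta$ is measurable, and $1\le k<n$. Closed and open balls are written $B(x,r)$ and $B^o(x,r)$, and $r_p(x)=\inf\{r\ge0:\mu(B(x,r))\ge p\}$. By separability, $\mu(\supp(\mu))=1$. All proofs are in the appendix.

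\subsection{Definitions}

\paragraph{Tags and ties.} Each point, the query included, carries an independent tag drawn from the uniform distribution $\nu$ on $[0,1]$. Let $\bar\X=\X\times[0,1]$ and $\bar\mu=\mu\times\nu$, and let $P$ be the distribution of a tagged example $(X,Z,Y)$. A query $a=(x,z)$ sorts the points $(x',z')$ by $\rho(x,x')$ and then by $\tau(z,z')$; any remaining ties are broken by index. We allow two choices of $\tau$.
\begin{itemize}
\item The {\it priority rule}, $\tau(z,z')=z'$, is the one in~\cite{CD14}.
\item The {\it proximity rule}, $\tau(z,z')=|z-z'|$, is the one in~\cite{DGKL94,KP24}.
\end{itemize}
Our results hold for both, unless we say otherwise. Let $\M=\{a=(x,z):g_{n,k}(a)\ne g(x)\}$ be the set of mistakes, and put $u(x)=|\eta(x)-1/2|$. Then
$$\err_{n,k}=\bar\mu(\M),\qquad R_{n,k}-R^*=\int_\M 2u\,d\bar\mu .$$

\paragraph{Neighborhoods and averages.} The {\it rank} of $a'=(x',z')$ as seen from $a=(x,z)$ is the mass of the points sorted no later than $a'$. With $r=\rho(x,x')$, it equals
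$$U_a(a')=\mu(B^o(x,r))+\mu\big(B(x,r)\setminus B^o(x,r)\big)\,\nu\{z'':\tau(z,z'')\le\tau(z,z')\}.$$
This is a randomized probability integral transform, so $U_a$ is uniform on $[0,1]$ under $\bar\mu$. By a {\it neighborhood} of $a$ we mean a set $B_p(a)=\{a':U_a(a')\le p\}$. Its mass is exactly $p$. The average of a function $F$ over it is
$$T_pF(a)=\frac1p\int_{B_p(a)}F\,d\bar\mu .$$

\paragraph{The effective boundary under a perturbation.} Let $Q\ll P$ be a distribution on $\bar\X\times\{0,1\}$, and let $\KL(Q\|P)=\int\ln(dQ/dP)\,dQ$. Note that $Q$ may alter both the instances and the labels. Since $U_a$ has no atoms under $Q$, there is a smallest neighborhood $B^Q(a)$ whose $Q$-probability is $k/n$. The {\it margin} at $a=(x,z)$ and the {\it effective boundary} are
$$m_Q(a)=Q\big(Y=g(x)\ \big|\ B^Q(a)\big)-\frac12,\qquad \partial^Q_\Delta=\{a\in\bar\X:m_Q(a)<\Delta\}.$$
Here $g$ is always the Bayes classifier of $P$. The width $\Delta$ may be negative, and may depend on $a$.

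For comparison, $x$ lies outside the boundary $\partial_{p,\Delta}$ of~\cite{CD14} when $x\in\supp(\mu)$, $\eta(x)\neq1/2$, and $P(Y=g(x)\,|\,B(x,r))\ge1/2+\Delta$ for all balls of positive mass with $r\le r_p(x)$. Our definition inspects a single neighborhood, and $\partial^P_\Delta\subset\partial_{p,\Delta}\times[0,1]$ for all $p\ge k/n$ (Lemma~\ref{lem:compare}).

\paragraph{Hubness.} The extent to which one point can serve many queries is measured by
$$H_p=\operatorname*{ess\,sup}_{a'}\ \frac1p\,\bar\mu\{a:a'\in B_p(a)\}.$$
By Fubini's theorem, $\int T_pF\,d\bar\mu\le H_p\int F\,d\bar\mu$ for $F\ge0$. This is the quantity controlled by the cone arguments of~\cite{S77,DG85}. It is studied for regression in metric spaces in~\cite{GPWW26}, and the name is borrowed from~\cite{RNI10}. We need it only to make some of our bounds explicit.

\subsection{A general bound on the misclassification error}

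Our main result is the following.

\begin{Thm}
Let $0<\delta,\epsilon<1$ and $0<\gamma\le1/2$. With probability at least $1-\delta$ over the training set,
$$\err_{n,k}\ \le\ \epsilon+\sup_{Q:\ \KL(Q\|P)\le s}\bar\mu\big(\partial^Q_\Delta\big),$$
where
$$s=\frac{\ln(4/\delta)}{(1-\gamma)n}\qquad\mbox{and}\qquad\Delta=\sqrt{\frac{128}{\gamma k}\ln\frac{16}\epsilon}.$$
\label{thm:main}
\end{Thm}

The same argument allows queries to be weighted, and the width to vary from one query to another.

\begin{Thm}
Let $\lambda$ be a finite measure on $\bar\X$, let $\Delta:\bar\X\to[0,\infty)$ be measurable, and let $s\ge0$ and $0<\gamma\le1/2$. With probability at least $1-4e^{-(1-\gamma)ns}$,
$$\lambda(\M)\ \le\ 16\int e^{-\gamma k\Delta^2/128}\,d\lambda+\sup_{Q:\ \KL(Q\|P)\le s}\lambda\big(\partial^Q_\Delta\big).$$
\label{thm:weighted}
\end{Thm}

Theorem~\ref{thm:main} is the case $\lambda=\bar\mu$ with constant $\Delta$. The choice $d\lambda=2u\,d\bar\mu$ bounds the excess risk. Two simple estimates of the supremum give bounds that mention only $P$.

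\begin{Cor}
Let $0<\delta,\epsilon<1$ and $\Delta=16\sqrt{\ln(16/\epsilon)/k}$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] $\err_{n,k}\le\epsilon+\bar\mu\big(\partial^P_{\Delta+t}\big)$ for $t=3\sqrt{\ln(4/\delta)/k}$.
\item[(b)] $\displaystyle\err_{n,k}\le\epsilon+\bar\mu\big(\partial^P_{\Delta+t}\big)+\frac{8H_{k/n}\ln(4/\delta)}{nt^2}$ for every $t>0$.
\end{enumerate}
\label{cor:explicit}
\end{Cor}

Part (a) with $\epsilon=\delta$ gives back (\ref{eq:cd}), with a larger numerical constant in the width. (We have not optimized constants, and for moderate $\delta$ those in (\ref{eq:cd}) are better.) It corresponds to the worst case, in which the whole perturbation falls within the neighborhood of every query, as in our first example. Part (b) gives the probability $e^{-\Omega(n)}$ claimed in the second example, where $H_p\le8$ by Lemma~\ref{lem:hub} below.

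\subsection{Universal consistency}

In this section $(k_n)$ ranges over sequences with $k_n\to\infty$ and $k_n/n\to0$, and $R_n=R_{n,k_n}$. Fix a tie-breaking rule. We call nearest neighbor {\it exponentially consistent} on $(\X,\rho,\mu)$ if, for every $\eta$, every such sequence and every $t>0$,
$$\limsup_{n\to\infty}\ \frac1n\ln\pr(R_n-R^*>t)\ <\ 0 .$$
By the Borel--Cantelli lemma, this implies that $R_n\to R^*$ almost surely.

\begin{Thm}
Nearest neighbor is exponentially consistent on $(\X,\rho,\mu)$ if and only if
\begin{equation}
\lim_{M\to\infty}\ \sup_{0<p<1}\ \bar\mu\{T_pF>M\}=0\quad\mbox{for every $F\ge0$ with }\int F\ln(2+F)\,d\bar\mu<\infty .
\label{eq:tight}
\end{equation}
Under the proximity rule, (\ref{eq:tight}) holds whenever every $f\in L^1(\mu)$ satisfies
\begin{equation}
\lim_{r\downarrow0}\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu=f(x)\quad\mbox{for $\mu$-almost all $x$.}
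\label{eq:diff}
\end{equation}
\label{thm:consistency}
\end{Thm}

The almost sure convergence in~\cite[Theorem~2]{CD14} uses the priority rule and needs (\ref{eq:diff}) only for bounded $f$, but it requires $k_n/\log n\to\infty$. Under the priority rule some growth condition is unavoidable, even on a one-point space~\cite{KP24}.

We now use two known facts about a complete separable space $\X$. If it has $\sigma$-finite Nagata dimension, then (\ref{eq:diff}) holds for every $\mu$ and every $f\in L^1(\mu)$~\cite{P83,AQ06}. If it does not, then for any $(k_n)$ there is a distribution for which $R_n$ fails to converge to $R^*$ in probability, however ties are broken~\cite{P25}. (See~\cite{P25} for the definition of this dimension; we need nothing else about it.) Together with Theorem~\ref{thm:consistency}, these give the following.

\begin{Cor}
For a complete separable metric space with the proximity rule, these statements are equivalent:
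\begin{enumerate}
\item[(a)] $\X$ has $\sigma$-finite Nagata dimension.
\item[(b)] Nearest neighbor is exponentially consistent for every $\mu$.
\item[(c)] $R_n\to R^*$ almost surely, for every $\mu$, $\eta$ and $(k_n)$.
\item[(d)] $R_n\to R^*$ in probability, for every $\mu$, $\eta$ and $(k_n)$.
\end{enumerate}
\end{Cor}

The new implications are from (a) to (b) and (c). The latter is the case left open in~\cite{KP24}. When $\mu$ has a density, we can also give an explicit exponent.

\begin{Thm}
Let $\X=\R^d$ with any norm, and suppose $\mu$ has a Lebesgue density. For every $\eta$, every $(k_n)$ and every $t>0$,
$$\limsup_{n\to\infty}\ \frac1n\ln\pr(R_n-R^*>t)\ \le\ -\frac{t^2}{16}.$$
\label{thm:density}
\end{Thm}

As in~\cite[Theorem~11.1]{DGL96}, the sample size at which this behavior sets in depends on the distribution.

\subsection{A lower bound}

The supremum in Theorem~\ref{thm:main} is unavoidable: every perturbation does its damage with about the probability that its relative entropy suggests.

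\begin{Thm}
Let $Q$ be any distribution with $\KL(Q\|P)<\infty$. The training set is still drawn from $P$.
\begin{enumerate}
\item[(a)] For $\epsilon,\gamma,\Delta$ as in Theorem~\ref{thm:main},
$$\pr\Big(\err_{n,k}\ge\bar\mu\big(\partial^Q_{-\Delta}\big)-\epsilon\Big)\ \ge\ \frac14\exp\Big(-\frac{n\,\KL(Q\|P)}{1-\gamma}\Big).$$
\item[(b)] For each $b\ge2$ there is $c>0$, depending only on $b$, such that if $k\ge16b^2$,
$$\pr\Big(\err_{n,k}\ge c\,\bar\mu\big(\partial^Q_{b/\sqrt k}\big)\Big)\ \ge\ \exp\Big(-\frac{1+n\,\KL(Q\|P)}c\Big).$$
\end{enumerate}
\label{thm:lower}
\end{Thm}

Part (b) involves the very same sets as the upper bound, at the price of constants. Part (a) has the sharp exponent. To compare it with Theorem~\ref{thm:main}, define the cost of an error of size $t$ to be
$$I_\Delta(t)=\inf\big\{\KL(Q\|P):\bar\mu(\partial^Q_\Delta)>t\big\},\qquad\inf\emptyset=\infty .$$
Apply Theorem~\ref{thm:main} with each $s<I_\Delta(t-\epsilon)$, and Theorem~\ref{thm:lower}(a) with each $Q$ for which $\bar\mu(\partial^Q_{-\Delta})>t+\epsilon$. For every distribution and all $n$, $k$ and $t$, the result is
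$$\frac14\exp\Big(-\frac{n\,I_{-\Delta}(t+\epsilon)}{1-\gamma}\Big)\ \le\ \pr(\err_{n,k}>t)\ \le\ 4\exp\big(-(1-\gamma)\,n\,I_\Delta(t-\epsilon)\big).$$
The whole upper tail is thus determined, up to $\pm\epsilon$ in the error, a factor $(1-\gamma)^{\pm1}$ in the exponent, and $\pm\Delta$ in the margin. For fixed $\epsilon$ and $\gamma$, this last slack is of order $1/\sqrt k$, the sampling noise of a vote among $k$ neighbors.

\subsection{Measures of bounded hubness}

In many familiar settings, $H_p$ is bounded independently of $p$. Part (a) of the next lemma is the classical cone argument~\cite{S77,DG85,DGKL94}, which we include for completeness.

\begin{Lem}
Suppose that the proximity rule is used, or that $\mu$ has no atoms.
\begin{enumerate}
\item[(a)] If $\X$ is a subset of a $d$-dimensional normed space, then $H_p\le6^d+2$.
\item[(b)] If $\mu(B(x',r))\le K\mu(B^o(x,r))$ whenever $x,x'\in\supp(\mu)$ and $r=\rho(x,x')>0$, then $H_p\le K+2$.
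\end{enumerate}
\label{lem:hub}
\end{Lem}

Part (b) covers any measure with doubling constant $C$. One can take $K=C^2$, because $B(x',r)\subset B(x,2r)$ and $B(x,r/2)\subset B^o(x,r)$.

\subsection{Margin bounds}

Following~\cite{CD14}, call $\eta$ {\it $(\alpha,L)$-smooth} if, for all $x\in\supp(\mu)$ and $r>0$, its average over $B(x,r)$ is within $L\mu(B^o(x,r))^\alpha$ of $\eta(x)$. The {\it $\beta$-margin condition}~\cite{AT07} asks that $\mu\{u\le t\}\le Ct^\beta$ for all $t>0$.

\begin{Thm}
Suppose both conditions hold. Let $0<\delta<1$ and $\ell=\ln(8/\delta)$, and put
$$t=\frac1{\sqrt k}+\Big(\frac kn\Big)^\alpha+\min\bigg\{\sqrt{\frac\ell k},\ \Big(\frac{H_{k/n}\,\ell}n\Big)^{1/(\beta+2)}\bigg\}.$$
There is a constant $C_o$, depending only on $\alpha,\beta,L,C$, such that with probability at least $1-\delta$,
$$\err_{n,k}\le C_o\,t^\beta\qquad\mbox{and}\qquad R_{n,k}-R^*\le C_o\,t^{\beta+1}.$$
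\label{thm:margin}
\end{Thm}

The high-probability rate in~\cite{CD14} is $\err_{n,k}\le\delta+O((\ell/n)^{\alpha\beta/(2\alpha+1)})$, with $k$ tuned to $\delta$. The first branch of the minimum recovers this without the additive $\delta$. When hubness is bounded, the second branch shows that the single choice $k\asymp n^{2\alpha/(2\alpha+1)}$ gives, for every $\delta$,
$$\err_{n,k}=O\Big(n^{-\frac{\alpha\beta}{2\alpha+1}}+(\ell/n)^{\frac\beta{\beta+2}}\Big),\qquad
R_{n,k}-R^*=O\Big(n^{-\frac{\alpha(\beta+1)}{2\alpha+1}}+(\ell/n)^{\frac{\beta+1}{\beta+2}}\Big).$$
If $\alpha\beta<1$, the rate previously known in expectation therefore holds with failure probability $\exp(-n^{(1-\alpha\beta)/(2\alpha+1)})$. For example, let $\mu$ be uniform on $[0,1]^d$ with $d\ge2$, and let $\eta(x)=x_1$. The bound on $\err_{n,k}$ improves from $(\ell/n)^{1/(d+2)}$ to $n^{-1/(d+2)}+(\ell/n)^{1/3}$.

Put another way, an excess risk $\xi$ above a constant multiple of the expected rate has probability at most $8\exp(-cn\xi^{(\beta+2)/(\beta+1)})$. This is the exponent that~\cite{KTTPK14} obtain for empirical risk minimization, and show to be minimax optimal for the H\"older classes they consider.

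\appendix
\section{Appendix: Analysis}

Whenever $n$ and $k$ are given, we write $p=k/n$.

\subsection{Neighborhoods and votes}

The following observation lets us ignore the exact position of the $k$th neighbor.

\begin{Lem}
If some neighborhood of $a$ contains more than $k/2$ training points labeled $y$ and fewer than $k/2$ labeled $1-y$, then $g_{n,k}(a)=y$.
\label{lem:vote}
\end{Lem}
\begin{proof}
The training points in a neighborhood form an initial segment of the order seen from $a$. If this segment includes the $k$ nearest neighbors, fewer than $k/2$ of those are labeled $1-y$. Otherwise the $k$ nearest neighbors include the segment, and more than $k/2$ of them are labeled $y$.
\end{proof}

We will also need an explicit description of $B_p(a)$ for $a=(x,z)$ and $0<p<1$. Let $B^o$ and $B$ be the open and closed balls of radius $r_p(x)$ around $x$. By continuity of measure, $\mu(B^o)\le p\le\mu(B)$. So $p=(1-\vartheta)\mu(B^o)+\vartheta\mu(B)$ for some $\vartheta\in[0,1]$. Let $I_z$ be the interval of length $\vartheta$ on which $\tau(z,\cdot)$ is smallest. Then, up to a $\bar\mu$-null set,
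\begin{equation}
B_p(a)=\big(B^o\times[0,1]\big)\cup\big((B\setminus B^o)\times I_z\big),
\label{eq:shape}
\end{equation}
since the right side is contained in the left and has mass $p$. For the priority rule, these are the augmented balls of~\cite{CD14}.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:weighted}}

We condition on the training set being bad, and extract from the conditioned sample a distribution $Q$ that explains its mistakes. For convex sets of empirical measures, Csisz\'ar~\cite{C84} took $Q$ to be the marginal of the conditioned sample; see~\cite{B20} for a recent account. Our bad event need not be convex, and this marginal would average over different ways of being bad. We therefore reveal a small random part of the sample first, and take the marginal of the rest. Conditioning on some coordinates in this way is familiar from correlation rounding and finite de Finetti theorems~\cite{RT12,GJK24}. The comparison of the two parts is a version of the ghost sample argument~\cite{VC71}.

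It is enough to prove Theorem~\ref{thm:weighted}. Write $\epsilon$ for the first term of its bound and $\Psi$ for the supremum, and let $E$ be the event $\lambda(\M)>\epsilon+\Psi$.

Suppose first that $\gamma n<8$. Queries with $\Delta(a)>1/2$ lie in $\partial^P_\Delta$, and all others have $16e^{-\gamma k\Delta(a)^2/128}\ge1$. So $E$ is empty. From now on we assume $\gamma n\ge8$ and, for a contradiction, that
$$\pr(E)>4e^{-(1-\gamma)ns}.$$

Put $\pi=\gamma/2\le1/4$. Toss an independent coin for each training point, and call the point {\it revealed} with probability $\pi$ and {\it hidden} otherwise. Let $N$ be the number of hidden points, and $\kappa=N/((1-\pi)n)$. Let $\F$ be the $\sigma$-field generated by the coins and the revealed examples. Write $\pr_E$ and $\E_E$ for probability and expectation conditional on $E$. Because $E$ depends only on the sample, the coins remain i.i.d.\ and independent of the sample under $\pr_E$.

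Let $\zeta=\pr(E\,|\,\F)$, which is positive $\pr_E$-almost surely. Under $\pr_E$ and given $\F$, the hidden examples have joint density $1_E/\zeta$ with respect to $P^N$. {\it Define $Q$ to be the average of the $N$ marginals of this distribution}, with $Q=P$ if $N=0$. Thus $Q\ll P$, and $Q$ is determined by $\F$. Its density is an average of integrals of $1_E/\zeta$, so $m_Q(a)$ is jointly measurable in $a$ and the revealed data.

We first check that $Q$ is often close to $P$.

\begin{Lem}
There is an event $G$ with $\pr_E(G)\ge1/2$ on which $\KL(Q\|P)\le s$ and $|\kappa-1|\le4/(3\sqrt n)$.
\label{lem:close}
\end{Lem}
\begin{proof}
Let $G$ be the event that $\zeta>\pr(E)/4$ and $|N-(1-\pi)n|\le2\sqrt{\pi n}$. The first requirement fails with $\pr_E$-probability
$$\frac{\E[\zeta\,1(\zeta\le\pr(E)/4)]}{\pr(E)}\le\frac14 .$$
The second fails with probability at most $1/4$, by Chebyshev's inequality.

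On $G$ we have $|\kappa-1|\le2\sqrt{\pi/n}/(1-\pi)\le4/(3\sqrt n)$. Since $\pi n\ge4$, we also have $N\ge(1-2\pi)n=(1-\gamma)n$. The joint distribution of the hidden examples has relative entropy $\ln(1/\zeta)$ with respect to $P^N$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, and it is convex. Hence
$$N\cdot\KL(Q\|P)\ \le\ \ln\frac1\zeta\ \le\ \ln\frac4{\pr(E)}\ \le\ (1-\gamma)ns.\qedhere$$
\end{proof}

Next we show that $Q$ predicts the vote at any given query. This holds no matter how unlikely $E$ is, because the argument uses only the randomness of the coins.

\begin{Lem}
For every $a\in\bar\X$, \ $\pr_E\big(G\mbox{ holds and }a\in\M\setminus\partial^Q_\Delta\big)\le8e^{-\gamma k\Delta(a)^2/128}$.
\label{lem:predict}
\end{Lem}
\begin{proof}
Let $a=(x,z)$ and $\theta=\Delta(a)/4$, so that the claimed bound is $8e^{-\pi\theta^2k/4}$. We may assume $\theta\le1/8$, since otherwise $a\in\partial^Q_\Delta$ always. We may also assume that the bound is less than $1$. Then $n\theta^2\ge k\theta^2>32$, and so $|\kappa-1|\le\theta/2$ on $G$.

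{\it Step 1: the revealed points are representative.} For each label $y$, list the training points with that label in the order seen from $a$. Let $S^y_j$ be the number of revealed points among the first $j$. Given the sample, the coins along this list are i.i.d. Since $1+\pi(e^{\pm\theta}-1)\le\exp(\pm\pi\theta+\pi\theta^2)$, each of the four processes $\exp(\pm\theta(S^y_j-\pi j)-\pi\theta^2j)$ is a nonnegative supermartingale started at $1$. Define
$$D=\max_{y}\ \max_{j\ge0}\ \big(\theta\,|S^y_j-\pi j|-\pi\theta^2j\big),\qquad\bar D=\E_E[D\,|\,\F].$$
The maximal inequality for nonnegative supermartingales gives $\pr_E(D\ge t)\le4e^{-t}$. Hence
$$\E_Ee^{D/2}\le\int_0^\infty\min(1,4/v^2)\,dv=4,$$
and $\E_Ee^{\bar D/2}\le4$ by Jensen's inequality. By Markov's inequality, outside an event of $\pr_E$-probability at most $8e^{-\pi\theta^2k/4}$,
\begin{equation}
\max(D,\bar D)\le\pi\theta^2k/2 .
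\label{eq:D}
\end{equation}

{\it Step 2: comparing the sample with $Q$.} Let $B=B^Q(a)$ and fix a label $y$. Let $J$ be the number of training points in $B$ with label $y$, and let $S$ be the number of these that are revealed. Put $\hat J=S/\pi$ and $h=\kappa k\,Q(Y=y\,|\,B)$. These $J$ points form an initial segment of their list, so $S=S^y_J$ and
\begin{equation}
|\hat J-J|\le\theta J+\frac D{\pi\theta}.
\label{eq:J}
\end{equation}
Both $B$ and $\hat J$ are determined by $\F$. By the definition of $Q$,
$$\E_E[J\,|\,\F]=S+N\,Q(B\times\{y\})=\pi\hat J+(1-\pi)h .$$
Taking conditional expectations in (\ref{eq:J}) therefore yields, almost surely,
$$(1-\pi)|\hat J-h|\ \le\ \theta\big(h+\pi|\hat J-h|\big)+\frac{\bar D}{\pi\theta}.$$
Now $1-\pi-\pi\theta\ge2/3$. So when (\ref{eq:D}) holds we have, for both labels,
\begin{equation}
|\hat J-J|\le\theta\Big(J+\frac k2\Big)\qquad\mbox{and}\qquad|\hat J-h|\le\frac{3\theta}2\Big(h+\frac k2\Big).
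\label{eq:two}
\end{equation}

{\it Step 3: the vote.} Suppose that $G$ and (\ref{eq:two}) hold, and that $a\notin\partial^Q_\Delta$, which means $m_Q(a)\ge4\theta$.

For the label $y=g(x)$ we have $h\ge(1-\theta/2)(1+8\theta)k/2$. The second inequality in (\ref{eq:two}), with $\theta\le1/8$, gives
$$\hat J\ \ge\ \Big((1-2\theta)(1+8\theta)-\frac{3\theta}2\Big)\frac k2\ \ge\ \Big(1+\frac{5\theta}2\Big)\frac k2 .$$
If $J\le k/2$, the first inequality would give $\hat J\le(1+2\theta)k/2$. So $J>k/2$.

For the other label we have $h\le(1+\theta/2)(1-8\theta)k/2$, and so
$$\hat J\ \le\ \Big((1+3\theta)(1-8\theta)+\frac{3\theta}2\Big)\frac k2\ \le\ \Big(1-\frac{7\theta}2\Big)\frac k2 .$$
If $J\ge k/2$, the first inequality would give $\hat J\ge(1-2\theta)k/2$. So $J<k/2$.

By Lemma~\ref{lem:vote}, $a\notin\M$.
\end{proof}

We can now finish. On $E\cap G$ we have $\lambda(\M)>\epsilon+\Psi$, while $\lambda(\partial^Q_\Delta)\le\Psi$ by Lemma~\ref{lem:close}. Therefore
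$$\E_E\big[1_G\,\lambda(\M\setminus\partial^Q_\Delta)\big]\ >\ \epsilon\,\pr_E(G)\ \ge\ \epsilon/2 .$$
But integrating Lemma~\ref{lem:predict} with respect to $\lambda$ shows that this expectation is at most $\epsilon/2$. The contradiction proves Theorem~\ref{thm:weighted}.

\subsection{Proof of Corollary~\ref{cor:explicit}}

To change the margin at $a$, a perturbation must spend some of its relative entropy inside $B_p(a)$. For $Q$ with density $f=dQ/dP$, define
$$e_Q(a')=\E_P\big[(\sqrt f-1)^2\ \big|\ (X,Z)=a'\big].$$
Also let $\psi(t)=t\ln(2+t)$, which is convex and increasing on $[0,\infty)$.

\begin{Lem}
There is an absolute constant $C_1$ such that for all $Q\ll P$:
\begin{enumerate}
\item[(a)] $\int e_Q\,d\bar\mu\le\KL(Q\|P)$ and $\int\psi(e_Q)\,d\bar\mu\le C_1\KL(Q\|P)$.
\item[(b)] $m_P(a)-m_Q(a)\le2\sqrt{T_pe_Q(a)}$ for every $a$.
\end{enumerate}
\label{lem:perturb}
\end{Lem}
\begin{proof}
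(a) We have $\KL(Q\|P)=\int\phi(f)\,dP$, where $\phi(f)=f\ln f-f+1$. From $\ln\sqrt f\ge1-1/\sqrt f$ we get $\phi(f)\ge(\sqrt f-1)^2$, which gives the first bound. The ratio $\psi((\sqrt f-1)^2)/\phi(f)$ is continuous on $[0,1)\cup(1,\infty)$ and has finite limits at $1$ and at $\infty$. It is therefore bounded, and the second bound follows by Jensen's inequality.

(b) Let $v=T_pe_Q(a)$. For any measurable $A\subset B_p(a)\times\{0,1\}$, the triangle inequality in $L^2(P)$ gives $|\sqrt{Q(A)}-\sqrt{P(A)}|\le\sqrt{pv}$. The neighborhoods $B^Q(a)$ and $B^P(a)=B_p(a)$ are nested, so there are two cases.

If $B^Q(a)\supset B_p(a)$, take $A=B_p(a)\times\{g(x)\}$. Then $P(A)=p(1/2+m_P)$ and $Q(A)\le p(1/2+m_Q)$, so
$$\sqrt{1/2+m_P}-\sqrt{1/2+m_Q}\le\sqrt v .$$
If $B^Q(a)\subset B_p(a)$, take $A=B_p(a)\times\{1-g(x)\}$. Then $P(A)=p(1/2-m_P)$ and $Q(A)\ge p(1/2-m_Q)$, so
$$\sqrt{1/2-m_Q}-\sqrt{1/2-m_P}\le\sqrt v .$$
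In either case, multiply by the sum of the two square roots, which is at most $2$.
\end{proof}

Apply Theorem~\ref{thm:main} with $\gamma=1/2$, so that $s=2\ln(4/\delta)/n$, and let $\KL(Q\|P)\le s$. By Lemma~\ref{lem:perturb}(b),
$$\partial^Q_\Delta\ \subset\ \partial^P_{\Delta+t}\cup\{4T_pe_Q>t^2\}.$$
Since $T_pe_Q\le s/p=2\ln(4/\delta)/k$ everywhere, the last set is empty for the value of $t$ in part (a). Since $\int T_pe_Q\,d\bar\mu\le H_ps$, its mass is at most $4H_ps/t^2$ for any $t$, which gives part (b).

\subsection{Proof of Theorem~\ref{thm:consistency}}

\subsubsection*{Condition (\ref{eq:tight}) is sufficient}

We begin by making the condition uniform in $F$, using the argument behind Banach's continuity principle. Define
$$\omega(s)=\sup\Big\{\int\min(1,T_pF)\,d\bar\mu\ :\ 0<p<1,\ F\ge0,\ \int\psi(F)\,d\bar\mu\le s\Big\}.$$

\begin{Lem}
Under (\ref{eq:tight}), $\omega(s)\to0$ as $s\downarrow0$. Moreover, $\|T_p\eta-\eta\|_{L^1(\bar\mu)}\to0$ as $p\downarrow0$.
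\label{lem:omega}
\end{Lem}
\begin{proof}
If the first claim fails, there are $c>0$ and $F_j,p_j$, for $j\ge1$, with $\int\psi(F_j)\le16^{-j}$ and $\int\min(1,T_{p_j}F_j)\ge c$. Let $F=\sum_j2^jF_j=\sum_j2^{-j}(4^jF_j)$. The function $\psi$ is convex, and $\psi(Kt)\le K^2\psi(t)$ for $K\ge1$. Hence $\int\psi(F)\le\sum_j2^{-j}=1$. By (\ref{eq:tight}), $T_{p_j}F_j\le2^{-j}T_{p_j}F$ tends to zero in measure, a contradiction.

For the second claim, let $\eta':\X\to[0,1]$ be continuous. On $\supp(\mu)$ we have $r_p(x)\to0$, so $T_p\eta'\to\eta'$ almost everywhere and in $L^1$. Since $\psi(t)\le2t$ on $[0,1]$,
$$\limsup_{p\downarrow0}\|T_p\eta-\eta\|_1\ \le\ \|\eta-\eta'\|_1+\omega\big(2\|\eta-\eta'\|_1\big).$$
Bounded continuous functions are dense in $L^1(\mu)$, so the right side can be made arbitrarily small.
\end{proof}

\begin{Lem}
Assume (\ref{eq:tight}), and fix $s>0$ and $0<\gamma\le1/2$. There are numbers $\epsilon_n\to0$ such that, with probability at least $1-4e^{-(1-\gamma)ns}$,
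$$R_n-R^*\ \le\ \epsilon_n+\sup_{\KL(Q\|P)\le s}\int\min\Big(1,4\sqrt{T_pe_Q}\Big)\,d\bar\mu,\qquad p=k_n/n .$$
\label{lem:risk}
\end{Lem}
\begin{proof}
Apply Theorem~\ref{thm:weighted} with $d\lambda=2u\,d\bar\mu$ and $\Delta=k_n^{-1/4}$. Its first term tends to zero. By definition, $|u-m_P|=|T_p\eta-\eta|$. So on $\partial^Q_\Delta$, Lemma~\ref{lem:perturb}(b) and the bound $2u\le1$ give
$$2u\ \le\ 2|T_p\eta-\eta|+2\Delta+\min\Big(1,4\sqrt{T_pe_Q}\Big).$$
Integrate, and use the second claim of Lemma~\ref{lem:omega}.
\end{proof}

We have $\min(1,4\sqrt v)\le4\sqrt{\min(1,v)}$. By Jensen's inequality and Lemma~\ref{lem:perturb}(a), the supremum in Lemma~\ref{lem:risk} is thus at most $4\sqrt{\omega(C_1s)}$. Given $t>0$, choose $s>0$ so that this is at most $t/2$, and take $\gamma=1/2$. Then $\pr(R_n-R^*>t)\le4e^{-ns/2}$ for all large $n$.

\subsubsection*{Condition (\ref{eq:tight}) is necessary}

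Here we use Theorem~\ref{thm:lower}, whose proof in Section~\ref{sec:proof-lower} does not depend on this section. Suppose (\ref{eq:tight}) fails for some $F$. Then there are $0<c<1$ and $p_1,p_2,\ldots$ such that each set $A_j=\{T_{p_j}F>j\}$ has mass at least $c$. Since $T_pF\le\|F\|_1/p$, we have $p_j\to0$.

Take $\eta\equiv3/4$. Define $Q_j$ by adding examples with the wrong label:
$$\frac{dQ_j}{dP}(a,y)=\frac{1+12\,F(a)\,1(y=0)/j}{K_j},\qquad K_j=1+\frac{3\|F\|_1}j .$$
By dominated convergence,
$$\KL(Q_j\|P)\le\int(1+12F/j)\ln(1+12F/j)\,d\bar\mu\to0 .$$
Choose $n_1<n_2<\cdots$ with $n_jp_j\ge j$. Set $k_{n_j}=\lceil2n_jp_j\rceil$ for all large $j$, and $k_n=\lfloor\sqrt n\rfloor$ for all other $n$. Then $k_n\to\infty$, $k_n/n\to0$, and $2p_j\le k_{n_j}/n_j\le3p_j$ for large $j$.

Let $j$ be large, $n=n_j$ and $a\in A_j$. The $Q_j$-probability of $B_{p_j}(a)$ exceeds $4p_j/K_j>3p_j$, so $B^{Q_j}(a)\subset B_{p_j}(a)$. Within $B^{Q_j}(a)$, therefore, label $1$ has $Q_j$-mass at most $3p_j/4$, out of a total of at least $2p_j$. This means $m_{Q_j}(a)\le-1/8$.

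Apply Theorem~\ref{thm:lower}(a) with $\gamma=1/2$ and $\epsilon=c/2$. For large $j$ we have $\Delta<1/8$, and so
$$\pr\big(\err_{n_j,k_{n_j}}\ge c/2\big)\ \ge\ \tfrac14\exp\big(-2n_j\KL(Q_j\|P)\big)=e^{-o(n_j)}.$$
The excess risk is half the misclassification rate, so exponential consistency fails.

\subsubsection*{Differentiation implies (\ref{eq:tight})}

Assume (\ref{eq:diff}) and the proximity rule. Let $F\ge0$ be integrable, and put $f(x)=\int_0^1F(x,z)\,dz$. Let $f^*(x)$ be the supremum over $r>0$ of the average of $f$ on $B(x,r)$. Then $f^*<\infty$ almost everywhere: the averages converge as $r\downarrow0$, and for $r\ge r_o$ they are at most $\|f\|_1/\mu(B(x,r_o))$. By taking monotone limits, $\int_Af\,d\mu\le f^*(x)\mu(A)$ also holds when $A$ is an open ball around $x$, or is $\{x\}$.

Fix $x\in\supp(\mu)$ with $f^*(x)<\infty$, and use the notation of (\ref{eq:shape}). Under the proximity rule $I_z\subset[z-\vartheta,z+\vartheta]$, so $\nu\{z:z'\in I_z\}\le2\vartheta$ for each $z'$. Hence
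\begin{align*}
\int_0^1T_pF(x,z)\,dz
&\le\frac1p\Big(\int_{B^o}f\,d\mu+2\vartheta\int_{B\setminus B^o}f\,d\mu\Big)\\
&\le\frac2p\Big((1-\vartheta)\int_{B^o}f\,d\mu+\vartheta\int_Bf\,d\mu\Big)\ \le\ 2f^*(x).
\end{align*}
By Markov's inequality in $z$, we get $\bar\mu\{T_pF>M\}\le\int\min(1,2f^*/M)\,d\mu$. This bound does not depend on $p$, and tends to zero as $M\to\infty$.

\subsection{Proof of Theorem~\ref{thm:density}}

By Lemma~\ref{lem:hub}(a) and Markov's inequality, (\ref{eq:tight}) holds, so Lemma~\ref{lem:risk} applies. Spheres have mass zero, so $B_p(x,z)=B(x,r_p(x))\times[0,1]$ up to a null set. We show that once a small set of queries is discarded, the hubness is at most $1+o(1)$.

Let $f$ be the density of $\mu$, and let $\xi>0$. By the Lebesgue differentiation theorem and the theorems of Egorov and Lusin, there is a compact set $A$ with $\mu(A)\ge1-\xi$ such that $f|_A$ is continuous and positive, and $\mu(B(x,r))/\vol(B(x,r))\to f(x)$ uniformly on $A$ as $r\downarrow0$. It follows that, uniformly on $A$ as $p\downarrow0$,
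$$r_p(x)\to0\qquad\mbox{and}\qquad\vol\big(B(x,r_p(x))\big)=(1+o(1))\,p/f(x).$$

For $x'\in\R^d$, let $V=\{x\in A:\|x-x'\|\le r_p(x)\}$. If $V$ is not empty, pick $x_o\in V$. The diameter of $V$ is $o(1)$, so $f=(1+o(1))f(x_o)$ on $V$. Hence $V$ lies in a ball around $x'$ of volume $(1+o(1))p/f(x_o)$, and $\mu(V)\le(1+o(1))p$. All these estimates are uniform in $x'$.

By Fubini's theorem and Lemma~\ref{lem:perturb}(a), $\int_{A\times[0,1]}T_pe_Q\,d\bar\mu\le(1+o(1))s$ uniformly over $Q$ with $\KL(Q\|P)\le s$. By the Cauchy--Schwarz inequality, the bound of Lemma~\ref{lem:risk} is then at most $\xi+4\sqrt s+o(1)$. If $s<t^2/16$ and $\xi$ is small enough, this is eventually less than $t$. So the limit superior in the theorem is at most $-(1-\gamma)s$. Now let $s\uparrow t^2/16$ and $\gamma\downarrow0$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}

We use the standard change of measure from the lower bound in Sanov's theorem. For distributions $Q,Q'$ and any event $E$ about the training set with $Q'^n(E)>0$, the data processing inequality gives
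\begin{equation}
Q^n(E)\ \ge\ \exp\Big(-\frac{n\,\KL(Q'\|Q)+\ln2}{Q'^n(E)}\Big).
\label{eq:change}
\end{equation}
Whichever distribution generates the sample, $\M$ and $\err_{n,k}$ are defined using the original $g$ and $\bar\mu$.

\begin{Lem}
If $m_Q(a)\le-\Delta<0$, then $Q^n(a\notin\M)\le2e^{-k\Delta^2/2}$.
\label{lem:wrong}
\end{Lem}
\begin{proof}
Under $Q^n$, the number of points in $B^Q(a)$ labeled $1-g(x)$ is binomial, with mean between $k/2+k\Delta$ and $k$. By the Chernoff bound, it is at most $k/2$ with probability at most $e^{-k\Delta^2/2}$. The number labeled $g(x)$ is binomial with mean at most $k/2-k\Delta$, and is at least $k/2$ with probability at most $e^{-k\Delta^2}$. If neither event occurs, then $a\in\M$ by Lemma~\ref{lem:vote}.
\end{proof}

For part (a), Lemma~\ref{lem:wrong} shows that the expectation of $\bar\mu(\partial^Q_{-\Delta}\setminus\M)$ under $Q^n$ is at most $2(\epsilon/16)^{64/\gamma}\le\gamma\epsilon$. By Markov's inequality, the event in part (a) has $Q^n$-probability at least $1-\gamma$. Pass from $Q$ to $P$ using (\ref{eq:change}), and note that $2^{-1/(1-\gamma)}\ge1/4$.

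For part (b), let $c=e^{-44b^2}/8$ and $A=\partial^Q_{b/\sqrt k}$. We claim that $Q^n(a\in\M)\ge2c$ for all $a\in A$. If $m_Q(a)\le-2/\sqrt k$, this probability is at least $1-2e^{-2}>1/2$ by Lemma~\ref{lem:wrong}.

Otherwise, let $q=1/2+m_Q(a)$ and $q'=1/2-2/\sqrt k$. Both lie in $[1/4,3/4]$, and they differ by at most $2b/\sqrt k$. Form $Q'$ from $Q$ by reweighting inside $B^Q(a)$: multiply label $g(x)$ by $q'/q$, and the other label by $(1-q')/(1-q)$. Then $B^{Q'}(a)=B^Q(a)$ and $m_{Q'}(a)=-2/\sqrt k$, so $Q'^n(a\in\M)>1/2$. Bounding relative entropy by the $\chi^2$ divergence,
$$n\,\KL(Q'\|Q)\le\frac{k(q-q')^2}{q(1-q)}\le22b^2 .$$
The claim now follows from (\ref{eq:change}).

We may assume $\bar\mu(A)>0$. The ratio $\bar\mu(\M\cap A)/\bar\mu(A)$ lies in $[0,1]$ and has mean at least $2c$ under $Q^n$. So it is at least $c$ with $Q^n$-probability at least $c$. A last use of (\ref{eq:change}), from $Q$ to $P$, completes the proof.

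\subsection{Proof of Lemma~\ref{lem:hub}}

Fix $a'=(x',z')$ with $x'\in\supp(\mu)$. We bound the mass of the queries $a=(x,z)$ with $U_a(a')\le p$.

Queries with $x=x'$ matter only if $x'$ is an atom. In that case the proximity rule is in use, and $U_a(a')\ge\mu(\{x'\})\,|z-z'|$. So these queries contribute at most $2p$. Almost all the others have $x$ in
$$V=\big\{x\in\supp(\mu)\setminus\{x'\}\ :\ \mu(B^o(x,\rho(x,x')))\le p\big\}.$$
We use the following consequence of continuity from below: if a Borel set $V'$ satisfies $\mu(V'\cap B(x',\rho(x,x')))\le c$ for every $x\in V'$, then $\mu(V')\le c$. Part (b) follows by taking $V'=V$ and $c=Kp$.

For part (a), place $x'$ at the origin. By a volume argument, the unit sphere is covered by $6^d$ balls of radius $2/5$. Split $V$ into $6^d$ pieces according to which ball contains $x/\|x\|$. If $x_1$ and $x$ lie in the same piece and $\|x_1\|\le\|x\|$, then
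$$\|x-x_1\|\le(\|x\|-\|x_1\|)+\tfrac45\|x_1\|<\|x\| .$$
Thus $x_1\in B^o(x,\|x\|)$, a set of mass at most $p$. So each piece has mass at most $p$.

\subsection{Proof of Theorem~\ref{thm:margin}}

For $j\in\{0,1\}$, let $d\lambda_j=u^j\,d\bar\mu$, so that $\err_{n,k}=\lambda_0(\M)$ and $R_{n,k}-R^*=2\lambda_1(\M)$. By the margin condition, $\lambda_j\{u\le w\}\le Cw^{\beta+j}$ for all $w>0$. Apply Theorem~\ref{thm:weighted} to each $\lambda_j$, with $\gamma=1/2$, $s=2\ell/n$ and $\Delta=u/4$. Each application fails with probability at most $\delta/2$. It remains to show that both terms of the bound are $O(t^{\beta+j})$.

For the first term, split according to the integer part of $u\sqrt k$:
$$\int e^{-ku^2/4096}\,d\lambda_j\ \le\ \sum_{i\ge0}e^{-i^2/4096}\,C\Big(\frac{i+1}{\sqrt k}\Big)^{\beta+j}=O\big(k^{-(\beta+j)/2}\big).$$

For the second, let $\KL(Q\|P)\le s$. Queries with $u\le2Lp^\alpha$ contribute $O(p^{\alpha(\beta+j)})$. Let $A$ consist of the remaining queries in $\partial^Q_\Delta$ with $x\in\supp(\mu)$. On $A$ we have $m_Q<u/4$, while $m_P\ge u/2$ by Lemma~\ref{lem:compare}(b). So Lemma~\ref{lem:perturb}(b) gives
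$$u^2\le64\,T_pe_Q\quad\mbox{on }A .$$
We use this in two ways. First, $T_pe_Q\le s/p=2\ell/k$. So $u\le8\sqrt{2\ell/k}$ on $A$, and $\lambda_j(A)=O((\ell/k)^{(\beta+j)/2})$. Second, let $w=(H_p\ell/n)^{1/(\beta+2)}$. Then $\int_Au^2\,d\bar\mu\le64H_ps=128w^{\beta+2}$, and hence
$$\lambda_j(A)\ \le\ \lambda_j\{u\le w\}+w^{j-2}\int_Au^2\,d\bar\mu\ \le\ (C+128)\,w^{\beta+j}.$$
The smaller of these two bounds gives the theorem.

\subsection{An additional technical lemma}

\begin{Lem}
\begin{enumerate}
\item[(a)] $\partial^P_\Delta\subset\partial_{p',\Delta}\times[0,1]$ for all $p'\ge k/n$ and $\Delta\ge0$.
\item[(b)] If $\eta$ is $(\alpha,L)$-smooth, then $m_P(x,z)\ge u(x)-L(k/n)^\alpha$ for all $x\in\supp(\mu)$.
\end{enumerate}
\label{lem:compare}
\end{Lem}
\begin{proof}
We argue as in~\cite{CD14}. Let $x\in\supp(\mu)$. By (\ref{eq:shape}), $T_p\eta(x,z)$ is a convex combination of the averages of $\eta$ over the closed and open balls of radius $r_p(x)$, the latter being omitted if it has mass zero. The average over the open ball is a limit of averages over smaller closed balls. So $T_p\eta(x,z)$ lies in any closed interval that contains the averages over all balls $B(x,r)$ of positive mass with $r\le r_p(x)$.

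Part (a) follows at once. For part (b), each such average is within $Lp^\alpha$ of $\eta(x)$. For $r>0$ this holds because $\mu(B^o(x,r))\le p$, and for $r=0$ the average equals $\eta(x)$.
\end{proof}

\end{document}
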